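# How Much Causal Knowledge Does Causal Fairness Need? Sharp Bounds for Conditionally Independent Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal notions of fairness rely on knowledge that data cannot supply. Plečko and Bareinboim reduced this knowledge from a full causal diagram to one label per covariate: confounder or mediator. We determine how much further it can be reduced when the task is to build a predictor that is $\varepsilon$-fair and within $\varepsilon$ of the best fair risk.

We assume a known distribution with $p$ finite-valued covariates. They are independent given the protected attribute, their probabilities are bounded below, and each differs between the groups by a fixed margin. For the worst-case outcome, small $\varepsilon$ and large $p$, the number of bits needed is:

- $\Theta(\log(1/\varepsilon)\log p)$ for the general and $x$-specific measures;
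- $\sum_i h_i+o(p)$ for the $z$-specific measures, where $h_i<1$ is an explicit conditional entropy;
- $p-o(p)$ for the $(x,z,w)$-specific and unit-level measures.

Here violations are averaged over the population, and $o(p)$ refers to $p\to\infty$ followed by $\varepsilon\to0$. The lower bounds hold for every method and every form of causal advice. For binary covariates we also prove a sharp inequality: a predictor built without causal knowledge has small $z$-specific indirect effects, on average over the labels, only if it is nearly constant or noise sensitive.

## 1. Introduction

Decisions about credit, employment and bail are increasingly based on records with hundreds of attributes. Whether a disparity in such decisions is objectionable depends on how it arose. An attribute may differ between two groups because group membership affected it, or because the two share a history. No amount of observational data separates these cases without further assumptions, so somebody has to supply the missing knowledge.

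Plečko and Bareinboim (2022) give a framework for this purpose. Their Fairness Map arranges measures of direct, indirect and spurious effects in rows of increasing power, from population averages down to single units. Two of their theorems concern the knowledge that fair prediction requires.

- By the soundness of the Standard Fairness Model (SFM), the general, $x$-specific and $z$-specific measures do not need the whole diagram. Labelling each of the $p$ covariates as a confounder or a mediator is enough, and this takes $p$ bits.
- By the Fair Prediction Theorem, one method that uses no causal knowledge almost always fails: least squares under a parity constraint, in a random linear model.

### What is known & what is missing

These results leave the whole range between $0$ and $p$ bits open. They also assign the same requirement to three rows of very different power.

**Example 1 (Lending).** A bank knows the joint distribution of gender, $p$ applicant attributes and repayment. A regulator names a row of the Fairness Map that the bank's score must satisfy. The bank wants to be nearly as accurate as the best score that satisfies it. It may put yes/no questions of any kind to an expert who knows the true mechanisms. How many questions does it need? $\square$

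Counting causal models does not answer this question, because one score may be acceptable under exponentially many of them. We show that the count has an exponential jump between the $x$-specific and $z$-specific rows. In the $z$-specific row it is governed by a threshold of the kind found in source coding.

### 1.1 Contributions

Sec. 2 defines the problem, Sec. 3 states the results, and Appendix A contains the proofs. All results concern covariates that are independent given the protected attribute and regular in the sense of Def. 1.

1. We determine the causal knowledge required by each row of the Fairness Map (Thm. 1). The bounds match up to a constant factor in the first two rows, and asymptotically in the leading constant in the others.
2. We prove a counterpart of the Fair Prediction Theorem that covers all methods (Thm. 2). Below the threshold, every method fails the $z$-specific task on all but an exponentially small fraction of a suitable family of models.
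3. For binary covariates, we bound the unfairness of any predictor built with no causal knowledge from below by its noise stability (Thm. 3). This bound holds whatever the outcome is, and its constant is optimal.

## 2. Foundations

### 2.1 Splits and the Standard Fairness Model

Let $X\in\{0,1\}$ be the protected attribute, $V=(V_1,\dots,V_p)$ the covariates, and $Y\in\{0,1\}$ the outcome. Their joint law is $P$. We write $P_x$ and $\mathbb E_x$ for the law of $V$ given $X=x$ and its expectation. Logarithms are in base 2, and $h_2$ is the binary entropy function.

A *split* is a set $S\subseteq\{1,\dots,p\}$. It declares $Z=V_S$ to be the confounders and $W=V_{S^c}$ the mediators. A structural causal model (SCM) is compatible with the SFM under this split if

$$(X,Z)\gets f_{XZ}(U_{XZ}),\qquad W\gets f_W(X,Z,U_W),\qquad Y\gets f_Y(X,Z,W,U_Y),$$

where the components of $U=(U_{XZ},U_W,U_Y)$ are independent.

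**Definition 1 (Regular covariates).** For $\lambda\in(0,1/2)$, the law of $(X,V)$ is *$\lambda$-regular* if:

1. $P(X=x)\ge\lambda$ for both $x$;
2. $P_x=\bigotimes_i P^i_x$, where $P^i_x$ gives mass at least $\lambda$ to every point of a finite set $\mathcal V_i$;
3. for each $i$ there is $A_i\subset\mathcal V_i$ with $P^i_1(A_i)-P^i_0(A_i)\ge\lambda$.

In words, the covariates are independent within each group, and each is somewhat informative about the group.

Every split is compatible with every such $P$. To see this, draw $(X,Z)$ jointly, draw $W_0\sim P_0$ and $W_1\sim P_1$ independently, set $W=W_X$, and draw $Y$ from $P(y\mid x,v)$. We call this SCM $\mathcal M(P,S)$.

### 2.2 Rows of the Fairness Map

A *predictor* is any function $f(x,v)\in[0,1]$. Its risk is $R(f)=\mathbb E(Y-f(X,V))^2$. For $x\ne x'$, its unit-level direct and indirect effects are

$$\mathrm{DE}_{x,x'}=f(x',Z,W_x)-f(x,Z,W_x),\qquad \mathrm{IE}_{x,x'}=f(x,Z,W_{x'})-f(x,Z,W_x).$$

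The rows $r\in\{\emptyset,x,z,v,u\}$ of the Map take conditional expectations of these effects. The conditioning variable $E_r$ is, respectively, a constant, $X$, $Z$, $(X,Z,W)$ or $U$. The first row is due to Pearl (2001) and the second to Zhang and Bareinboim (2018). Put

$$g_{x,x'}(z)=\sum_w f(x,z,w)P_{x'}(w),\qquad G_{x,x',x''}=\sum_z g_{x,x'}(z)P_{x''}(z).$$

For regular covariates, the mean of $f(x,Z,W_{x'})$ is $g_{x,x'}(z)$ given $Z=z$, and $G_{x,x',x''}$ given $X=x''$. The spurious effect is

$$\mathrm{SE}_{x,x'}=G_{x,x,x'}-G_{x,x,x}.$$

The experimental spurious effect of the general row is $P(X=x')\,\mathrm{SE}_{x,x'}$, so we use $\mathrm{SE}$ in every row.

**Definition 2 (Fairness at a row).** A predictor is *$(r,\varepsilon)$-fair for $S$* if, in every SFM-compatible SCM with law $P$ and split $S$, and for both choices of $x\neq x'$,

$$\mathbb E\big|\mathbb E[\mathrm{DE}_{x,x'}\mid E_r]\big|\le\varepsilon,\qquad \mathbb E\big|\mathbb E[\mathrm{IE}_{x,x'}\mid E_r]\big|\le\varepsilon,\qquad|\mathrm{SE}_{x,x'}|\le\varepsilon .$$

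Thus no pathway is exempted as a business necessity, and violations are averaged over subpopulations. By Jensen's inequality, row $u$ implies row $v$, and every row implies row $\emptyset$. Exact fairness at any row implies parity, meaning that the total variation $\mathrm{TV}=G_{1,1,1}-G_{0,0,0}$ is zero.

### 2.3 Measuring causal knowledge

Let $\mathrm{OPT}_r(S)$ be the least risk of an $(r,0)$-fair predictor. This is what causally constrained in-processing achieves when the split is known.

**Definition 3 (Knowledge cost).** A predictor is *$(r,\varepsilon)$-valid for $S$* if it is $(r,\varepsilon)$-fair for $S$ and $R(f)\le \mathrm{OPT}_r(S)+\varepsilon$. Let $N_r(P,\varepsilon)$ be the length of the shortest list of predictors that contains a valid one for every split. For a given law of $(X,V)$, set

$$K_r(\varepsilon)=\max_{P(y\mid x,v)}\log N_r(P,\varepsilon).$$

In words, $\lceil K_r\rceil$ answers Example 1 for the hardest outcome. A strategy that asks $b$ adaptive questions has at most $2^b$ possible outputs. Conversely, $\lceil K_r\rceil$ questions suffice to name a member of the list. Sending the SFM labels shows that $K_r\le p$.

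## 3. The Knowledge Map

### 3.1 The cost of each row

**Definition 4 (Residual entropy).** Draw a bit $\sigma\sim\mathrm{Bernoulli}(\rho)$ and then $V_i\sim P^i_\sigma$. Define

$$h_i=\max_{\rho\in[0,1]}H(\sigma\mid V_i),\qquad H^\star=\sum_{i=1}^p h_i .$$

In words, $h_i$ is the uncertainty about the protected attribute that remains after seeing $V_i$ alone, under the least favourable base rate. Lem. 2 shows that $h_2(\lambda)\le h_i\le h_2(\tfrac12-\tfrac\lambda4)$, so $H^\star/p$ is bounded away from both $0$ and $1$.

**Theorem 1 (Knowledge Map).** There are $c,C,\varepsilon_0>0$, depending only on $\lambda$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $p\ge p_0(\varepsilon,\lambda)$, and let the law of $(X,V)$ be $\lambda$-regular. Put $\gamma(\varepsilon)=C(\log\frac1\varepsilon)^{-1/3}$. Then $K_r(\varepsilon)$ satisfies these bounds.

| Row | Lower bound | Upper bound |
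|---|---|---|
| general, $x$-specific | $c\log\frac1\varepsilon\cdot\log p$ | $C\log\frac1\varepsilon\cdot\log p$ |
| $z$-specific | $H^\star-\gamma(\varepsilon)\,p$ | $H^\star+C\sqrt{p\log\frac1\varepsilon}$ |
| $(x,z,w)$-specific, unit-level | $(1-C\sqrt\varepsilon)\,p$ | $p$ |

The upper bounds are attained by messages that do not depend on the outcome.

In words, the SFM labels can be compressed exponentially for the first two rows, and not at all to leading order for the last two. For the $z$-specific row they can be compressed by the factor $H^\star/p$ and no further.

**Example 2 (Lending, continued).** Suppose each attribute is binary and is present in 70% of one group and 30% of the other. Conditional entropy is concave in $\rho$, so by symmetry $h_i=h_2(0.3)\approx0.881$. In the limit, the bank needs about $0.881p$ questions for $z$-specific fairness. With rates of 90% and 10% it needs about $0.469p$. For $x$-specific fairness at a fixed tolerance, $O(\log p)$ questions suffice in both cases. $\square$

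The $z$-specific threshold persists when the method is allowed to fail on most models.

**Theorem 2 (Fair prediction with limited knowledge).** Under the assumptions of Thm. 1, there are an outcome law and a distribution $\nu^\star$ on splits such that every predictor $f$ satisfies

$$\nu^\star\{S: f\text{ is }(z,\varepsilon)\text{-valid for }S\}\le 2^{-H^\star+\gamma(\varepsilon)p}.$$

Consequently, any method, possibly randomized, that sees $P$ and receives $b$ bits about the SCM succeeds with probability at most $2^{\,b-H^\star+\gamma(\varepsilon)p}$.

### 3.2 Why an entropy appears

Risk is evaluated on real applicants. Indirect and spurious effects also evaluate the predictor on *hybrids*, whose confounders come from one group and whose mediators come from the other. A few correctly labelled covariates allow a predictor to recognize hybrids. It can then return the population mean on them, and this satisfies the $x$-specific row.

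At the $z$-specific row, the right answer on a hybrid depends on which of its coordinates are confounders. But the hybrid is itself a noisy observation of the split, since coordinate $i$ is drawn from $P_1^i$ or $P_0^i$ according to its label. The expert has to send only what this observation leaves uncertain. This is coding with side information (Slepian and Wolf, 1973).

The converse is harder, because a valid predictor only has to be correct on average and is never asked to recover the split. We extract from it a one-sided test for each label. We then show that a slightly less noisy hybrid turns these tests into a reliable decoder.

The upper bounds describe what the criteria permit, and we do not recommend the constructions for deployment. Unless there are very few confounders or very few mediators, they agree with the best parity-constrained predictor on all but an $\varepsilon$ fraction of applicants. They exploit the loss of overlap between the groups in high dimension, and we make no claim of computational efficiency.

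### 3.3 Fair prediction without causal knowledge

Thms. 1 and 2 concern the hardest outcome and compare with the best fair predictor. With no knowledge at all, both qualifications can be removed.

Let the covariates be binary and $\lambda$-regular. Let $\phi_i$ be $V_i$ standardized under $P_1$, and put $\delta_i=\mathbb E_0\phi_i$ and $\delta=\min_i|\delta_i|\ge2\lambda$. Write $f_1=f(1,\cdot)=\sum_I\hat f(I)\prod_{i\in I}\phi_i$. The *noise stability* of $f$ is

$$\mathrm{Stab}(f)=\mathrm{Cov}\big(f_1(V),f_1(V')\big)=\sum_{I\neq\emptyset}2^{-|I|}\hat f(I)^2,$$

where $V\sim P_1$ and $V'$ redraws each coordinate from $P_1^i$ with probability $1/2$.

**Theorem 3 (Stability forces unfairness).** For binary $\lambda$-regular covariates, every $p$, every predictor $f$, and a uniformly random split $S$,

$$\mathbb E_S\,\mathbb E_1\Big[\big(g_{1,0}(Z)-g_{1,1}(Z)\big)^2\Big]\ \ge\ \frac{\delta^2}{2+\delta^2}\,\mathrm{Stab}(f).$$

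For identically distributed covariates, no larger constant works for all $p$.

The left side is the mean squared $z$-specific indirect effect. In words, it can be small only if the score is nearly constant within the group, or if applicants who share half of their attributes receive nearly uncorrelated scores. The second alternative is noise sensitivity in the sense of Benjamini, Kalai and Schramm (1999).

For instance, suppose $\mu_1=\mathbb E[Y\mid X=1,V]$ is additive in the covariates and nonconstant. By Cauchy–Schwarz, the left side is at least

$$\frac{\delta^2}{4+2\delta^2}\cdot\frac{\mathrm{Cov}_{P_1}(f_1,\mu_1)^2}{\mathrm{Var}_{P_1}(\mu_1)}.$$

Any predictive signal therefore brings a proportional indirect effect. If the split is known, one linear constraint removes that effect from an additive score.

### 3.4 Relations with earlier work

**Uncertain diagrams.** Russell et al. (2017) and Zuo et al. (2022) construct counterfactually fair predictors when a set of candidate causal models is given. Ghassami (2026) shows that no single functional recovers the direct effect under both roles of a variable that may be a confounder or a mediator. These works take the available knowledge as fixed, whereas we optimize over all messages of a given length.

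**Bits of causal information.** The closest quantitative work is Emadi (2026). It measures the bits needed to specify interventional or counterfactual answers, with lower bounds obtained by counting distinct answers. Packing arguments of that kind also give our lower bounds outside the $z$-specific row. In that row the message only has to support a decision, and the threshold lies strictly below the logarithm of the number of models.

**Weak overlap.** Nabi and Benkeser (2024) observe that weak overlap makes marginal path-specific constraints cheap, and they raise covariate-conditional constraints as a possible alternative. Changing a model away from the data is also a known attack on explanation methods (Slack et al., 2020). Our upper bounds use this idea. They show that, in our setting, averaged $z$-specific constraints also cost almost no accuracy beyond parity once there are enough covariates of each kind. What these constraints require is much more knowledge.

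**Techniques.** Our upper bound uses random binning, with a derandomization in the style of Newman (1991). The reverse hypercontractive inequality is due to Mossel, Oleszkiewicz and Sen (2013). Its use for coding converses was developed by Liu, van Handel and Verdú (2020).

## 4. Conclusions

Power in the Fairness Map has a price in causal knowledge. For regular, conditionally independent covariates, the price is logarithmic in $p$ for the first two rows, about $H^\star$ for the $z$-specific row, and about $p$ beyond it. The SFM is therefore optimal up to the factor $H^\star/p$ for $z$-specific fair prediction. The $x$-specific criteria, in contrast, can be met by a predictor that knows the role of almost none of its inputs.

The threshold remains open for dependent covariates, for violations bounded uniformly in $z$, and for restricted classes of predictors.

## Appendix A. Proofs

Constants $c,C$ depend only on $\lambda$ and may change between lines. Norms and inner products are those of $L^2(P_1)$. Write $\mu_x(v)=\mathbb E[Y\mid x,v]$ and $f_x=f(x,\cdot)$, so that

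$$R(f)-R(\mu)=P(X=1)\,\|f_1-\mu_1\|^2+P(X=0)\,\mathbb E_0(f_0-\mu_0)^2. \tag{1}$$

For a binary vector $s$, let $P_s=\bigotimes_i P^i_{s_i}$.

### A.1 Three lemmas

**Lemma 1 (Block vote).** For every set $B$ of coordinates there is $T_B(v_B)\in\{0,1\}$ with $P_x(T_B\ne x)\le e^{-\lambda^2|B|/2}$ for both $x$. For large $|B|$ there is also $t_B(v_B)$ with $\mathbb E_x t_B=x$ for both $x$, and $\sup|t_B-T_B|\to0$ as $|B|\to\infty$ at a rate depending only on $\lambda$.

*Proof.* Compare $\sum_{i\in B}\mathbb 1\{v_i\in A_i\}$ with the midpoint of its two means, and apply Hoeffding's inequality. Take $t_B=(T_B-\mathbb E_0T_B)/(\mathbb E_1T_B-\mathbb E_0T_B)$. ∎

**Lemma 2 (Equalizing prior).** Let $\rho_i$ attain the maximum in Def. 4, and let $\pi_i(s\mid v_i)$ be the corresponding posterior. Then

$$\mathbb E_{P^i_s}\big[-\log\pi_i(s\mid V_i)\big]=h_i\quad\text{for both }s\in\{0,1\}.$$

Moreover, $\rho_i\in[\frac\lambda2,1-\frac\lambda2]$, $\pi_i\ge\lambda^2/2$, and $h_2(\lambda)\le h_i\le h_2(\frac12-\frac\lambda4)$.

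*Proof.* At $\rho=1/2$ all posterior probabilities are at least $\lambda$, so $h_i\ge h_2(\lambda)$. The entropy vanishes at $\rho\in\{0,1\}$, so the maximum is interior.

Let $\ell_s(\rho)$ be the displayed expectation at prior $\rho$. The entropy is $\rho\ell_1+(1-\rho)\ell_0$. Its derivative is $\ell_1-\ell_0$, because the terms from differentiating the posterior sum to zero. Hence $\ell_0=\ell_1=h_i$ at $\rho_i$.

If $s$ has prior mass $q$, then $\lambda q\le\pi_i(s\mid\cdot)\le q/\lambda$. So $1\ge h_i\ge\log(\lambda/q)$, which gives $q\ge\lambda/2$ and $\pi_i\ge\lambda^2/2$.

Finally, the guess $\mathbb 1\{V_i\in A_i\}$ is correct with probability at least $\frac{1+\lambda}2-|\rho_i-\frac12|$. The best constant guess is correct with probability $\frac12+|\rho_i-\frac12|$. One of these is at least $\frac12+\frac\lambda4$, and Fano's inequality gives the upper bound. ∎

The next lemma is a case of reverse hypercontractivity (Mossel, Oleszkiewicz and Sen, 2013). We include a direct proof.

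**Lemma 3 (Smoothing).** Let $(\tilde V_i,V_i)_{i\le n}$ be independent finite-valued pairs, and let $0<\kappa<1$. Suppose $\Pr(V_i=a\mid\tilde V_i)\ge\kappa\Pr(V_i=a)$ for all $i$ and $a$. Then every function $e$ with values in $[0,1]$ satisfies

$$\mathbb E\log\mathbb E[e(V)\mid\tilde V]\ \ge\ \kappa^{-1}\log\mathbb E\,e(V).$$

*Proof.* Write $Qe=\mathbb E[e(V)\mid\tilde V]$. Since $e^\kappa\ge e$ on $[0,1]$, it suffices, by a limit, to prove $\kappa\,\mathbb E\ln Qe\ge\ln\mathbb Ee^\kappa$ for all positive $e$.

Let $n=1$ and normalize $\mathbb Ee=1$. By hypothesis $Qe=\kappa+(1-\kappa)Q'e$, where the kernel $Q'$ also carries the law of $\tilde V$ to that of $V$. Jensen's inequality gives $\mathbb E\ln Qe\ge\mathbb E\ln(\kappa+(1-\kappa)e)$. With $y=\kappa+(1-\kappa)t$, we claim that

$$t^\kappa\le 1+\kappa\ln y+\kappa^2(t-1)\qquad(t>0).$$

Equality holds at $t=1$. The right side minus the left has derivative $\kappa[(1-\kappa)/y+\kappa-t^{\kappa-1}]$. The weighted AM–GM inequality determines its sign:

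- for $t>1$, we have $(1-\kappa)/y+\kappa\ge y^{\kappa-1}\ge t^{\kappa-1}$;
- for $t<1$, we have $(1-\kappa)/y+\kappa\le 1/y\le t^{\kappa-1}$.

This proves the claim. Taking expectations at $t=e(V)$ gives $\kappa\,\mathbb E\ln Qe\ge\mathbb Ee^\kappa-1\ge\ln\mathbb Ee^\kappa$.

For $n>1$, let $Q_{-1}$ act on coordinates $2,\dots,n$. The case $n=1$, convexity of log-sum-exp, and induction give, in this order,

$$\kappa\,\mathbb E\ln Qe\ \ge\ \mathbb E_{\tilde V_{-1}}\ln\mathbb E_{V_1}(Q_{-1}e)^\kappa\ \ge\ \ln\mathbb E_{V_1}\exp\big(\kappa\,\mathbb E_{\tilde V_{-1}}\ln Q_{-1}e\big)\ \ge\ \ln\mathbb Ee^\kappa.\qquad∎$$

### A.2 Upper bounds in Theorem 1

The bound $K_r\le p$ was noted in Sec. 2.3. Let $f^*$ minimize the risk subject to $\mathrm{TV}=0$, and let $\bar f$ be its common mean in the two groups. Then $R(f^*)\le\mathrm{OPT}_r(S)$ for all $r$ and $S$.

Put $\beta=\varepsilon/6$ and $k=\lceil2\lambda^{-2}\ln(1/\beta)\rceil$. At most $2p^k$ splits have $|S|<k$ or $|S^c|<k$. For each of these we list an optimal fair predictor.

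For any other split, the message includes the first $k$ confounders, $B$, and the first $k$ mediators, $B'$. If $Z\sim P_a$ and $W\sim P_{a'}$, then $(T_B,T_{B'})=(a,a')$ except with probability $2\beta$.

Both predictors below ignore $x$, so their direct effects vanish. Both return $f^*(T_B,v)$ when $T_B=T_{B'}$. They therefore agree with $f^*$ outside an event of $P$-probability $2\beta$, and their risk is at most $R(f^*)+2\beta$.

**General and $x$-specific rows.** When $T_B\ne T_{B'}$, return $\bar f$. All eight numbers $G_{x,x',x''}$ are then within $2\beta$ of $\bar f$. Every $x$-specific effect is at most $4\beta$ in absolute value, so the predictor is valid for both rows. The list has length at most $p^{2k}+2p^k$.

**The $z$-specific row.** Let $\pi(s\mid v)=\prod_i\pi_i(s_i\mid v_i)$. By Lem. 2, under $P_s$ the variable $-\log\pi(s\mid V)$ is a sum of independent terms in $[0,\log(2/\lambda^2)]$. Its mean is $H^\star$ for every $s$. By Hoeffding's inequality it exceeds

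$$M=H^\star+C\sqrt{p\log(1/\varepsilon)}$$

with probability at most $\beta$.

Let $s^{S,a}$ be the vector equal to $a$ on $S$ and to $1-a$ elsewhere. The set

$$\mathcal L_a(v)=\{S:\pi(s^{S,a}\mid v)\ge2^{-M}\}$$

has at most $2^M$ members.

Colour the splits independently and uniformly with $N=\lceil 2^{M+2}/\beta\rceil$ colours. For a fixed $S$, let $q_a$ be the probability, over $V\sim P_{s^{S,a}}$, that $\mathcal L_a(V)$ contains another split with the colour of $S$. The mean of $q_0+q_1$ over colourings is at most $\beta/2$. Call a colouring *good for $S$* if $q_0+q_1\le\beta$; this happens with probability at least $1/2$. By a union bound over the $2^p$ splits, there are $p+1$ colourings among which every split has a good one.

The message consists of $B$, $B'$, the index of a good colouring, and the colour of $S$. Let $\hat S_a(v)$ be the first member of $\mathcal L_a(v)$ with that colour, or $\emptyset$ if there is none. Under $P_{s^{S,a}}$ we have $\hat S_a(V)=S$ except with probability $2\beta$. Define

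$$m_a^S(v)=\mathbb E_a\big[f^*(a,V)\mid V_S=v_S\big].$$

When $T_B=a\neq T_{B'}$, the predictor returns $m_a^{\hat S_a(v)}(v)$.

Suppose $Z\sim P_a$. If $W\sim P_a$, the output is $f^*(a,V)$ except with probability $2\beta$. If $W\sim P_{1-a}$, it is $m^S_a$ except with probability $4\beta$. Hence

$$\mathbb E_a|g_{x,a}-m^S_a|\le2\beta,\qquad \mathbb E_a|g_{x,1-a}-m^S_a|\le4\beta .$$

The $z$-specific indirect effects thus have mean absolute value at most $6\beta=\varepsilon$. Since $\mathbb E_am^S_a=\bar f$ for both $a$, we also have $|\mathrm{SE}_{x,x'}|\le6\beta$. The list has length at most $p^{2k}(p+1)N+2p^k$, which gives the stated bound for $p\ge p_0$. ∎

### A.3 Lower bound for the general and $x$-specific rows

Let $k$ be the largest integer with $\lambda^{4k+7}>8\varepsilon$. For small $\varepsilon$ we have $k-1\ge c\log(1/\varepsilon)$. Consider the splits with $1\in S$ and $|S|=k$.

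Put $L_i=P_0^i/P_1^i$, $L_S=\prod_{i\in S}L_i$, $\chi_i=\|L_i-1\|^2$ and $\chi_S=\|L_S-1\|^2$. For $i\in S$, regularity gives

$$4\lambda^2\le\chi_i\le\chi_S\le\lambda^{-k},\qquad|L_S-1|\le\lambda^{-k}.$$

By independence, $\langle L_S-1,L_i-1\rangle$ equals $\chi_i$ for $i\in S$ and $0$ otherwise.

Let $\theta=\lambda^k/8$, and choose the outcome $\mu_0=\frac12$, $\mu_1=\frac12+\theta(L_1-1)$. The orthogonal projection of $\mu_1$ on $L_S-1$ is

$$\Delta_S=\theta\chi_1(L_S-1)/\chi_S .$$

The function $\mu_1-\Delta_S$ takes values in $[\frac14,\frac34]$, depends only on $z$, and has mean $\frac12$ under both $P_0$ and $P_1$. So the predictor with $f_0=\frac12$ and $f_1=\mu_1-\Delta_S$ has all eight $G$ equal to $\frac12$, and it is exactly fair at both rows.

Now let $f$ be valid for $S$ at either row. By (1),

$$\|\mu_1-f_1\|^2\le\|\Delta_S\|^2+\varepsilon/\lambda.$$

Also $\mathrm{SE}_{1,0}=\langle f_1,L_S-1\rangle$, so $|\langle f_1,\Delta_S\rangle|\le\varepsilon$. Since $\langle\mu_1,\Delta_S\rangle=\|\Delta_S\|^2$, expanding the square gives

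$$\|\mu_1-f_1-\Delta_S\|^2\le\varepsilon/\lambda+2\varepsilon\le2\varepsilon/\lambda .$$

For another such split $S'$, take $j\in S\setminus S'$. Pairing with $L_j-1$ yields

$$\|\Delta_S-\Delta_{S'}\|\ge\theta\chi_1\sqrt{\chi_j}/\chi_S\ge\lambda^{2k+3}>2\sqrt{2\varepsilon/\lambda}.$$

So no predictor is valid for two of these splits. For $p\ge p_0$ this gives $K_r\ge\log\binom{p-1}{k-1}\ge c\log(1/\varepsilon)\log p$. ∎

### A.4 A hard outcome for the remaining rows

Reserve disjoint blocks $D,B,B'$ of $\lceil\sqrt p\rceil$ coordinates each. Let $J$ be the set of the other $n$ coordinates.

For large $p$, each value of $V_D$ has $P_1$-probability at most $(1-\lambda)^{\sqrt p}\le1/(2n)$. Filling $n$ bins greedily therefore gives an address $j=j(v_D)\in J$ with $P_1(j=i)\ge1/(2n)$ for every $i\in J$. Define

$$\mu_1(v)=\mathbb 1\{v_j\in A_j\},\qquad\mu_0\equiv\bar\mu:=\mathbb E_1\mu_1 .$$

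For $\sigma\in\{0,1\}^J$, consider the split $S(\sigma)=D\cup B\cup\{i\in J:\sigma_i=1\}$. With $\alpha_i=P_1^i(A_i)\in[\lambda,1-\lambda]$,

$$m_\sigma:=\mathbb E_1[\mu_1\mid Z]=\begin{cases}\mathbb 1\{v_j\in A_j\}&\text{if }\sigma_j=1,\\ \alpha_j&\text{if }\sigma_j=0.\end{cases}$$

To bound the optimal risks, set

$$F=\bar\mu+t_B\,(m_\sigma-\bar\mu),\qquad F'=F+t_B\,t_{B'}\,(\mu_1-m_\sigma).$$

Neither $\mu_1$ nor $m_\sigma$ depends on the blocks $B$ and $B'$. So $F$ is a function of $z$ with mean $\bar\mu$ under both $P_0$ and $P_1$, and it satisfies the unit-level constraints exactly.

Given $z$, the term $F'-F$ has mean zero under $W\sim P_0$, because of the factor $t_{B'}$. It also has mean zero under $W\sim P_1$, because of the factor $\mu_1-m_\sigma$. So $F'$ satisfies the $z$-specific constraints exactly.

With $T$ in place of $t$, both functions take values in $[0,1]$. By Lem. 1, shrinking $F$ and $F'$ towards $\frac12$ by a factor $1-o(1)$ makes them predictors, and this preserves exact fairness. With probability $1-o(1)$, both equal $\bar\mu+o(1)$ in group 0. In group 1 they equal $m_\sigma+o(1)$ and $\mu_1+o(1)$, respectively. For $p\ge p_0$ and every $\sigma$, it follows that

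$$\mathrm{OPT}_z(S(\sigma))\le R(\mu)+\varepsilon, \tag{2}$$

$$\mathrm{OPT}_r(S(\sigma))\le R(\mu)+P(X=1)\|\mu_1-m_\sigma\|^2+\varepsilon\qquad(r=v,u). \tag{3}$$

### A.5 Lower bound for the $(x,z,w)$-specific and unit-level rows

Let $f$ be valid for $S(\sigma)$ at either row. In $\mathcal M(P,S(\sigma))$ we have $\mathbb E[\mathrm{IE}_{1,0}\mid X=1,Z,W]=g_{1,0}(Z)-f_1(V)$. Hence $\mathbb E_1|f_1-g_{1,0}|\le\varepsilon/\lambda$.

The function $\mu_1-m_\sigma$ is bounded by 1 in absolute value and orthogonal to all functions of $z$. By (1) and (3),

$$\|f_1-m_\sigma\|^2=\|\mu_1-f_1\|^2-\|\mu_1-m_\sigma\|^2+2\langle\mu_1-m_\sigma,\,f_1-g_{1,0}\rangle\le4\varepsilon/\lambda .$$

On the other hand, if $\sigma$ and $\sigma'$ differ in $d$ places, then

$$\|m_\sigma-m_{\sigma'}\|^2=\sum_{i:\sigma_i\ne\sigma'_i}P_1(j=i)\,\alpha_i(1-\alpha_i)\ge\frac{\lambda d}{4n}.$$

So all $\sigma$ served by one predictor lie in a Hamming ball of radius $64\varepsilon n/\lambda^2$. For $p\ge p_0$ this gives

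$$K_r\ge n\big(1-h_2(64\varepsilon/\lambda^2)\big)\ge(1-C\sqrt\varepsilon)\,p.\qquad∎$$

### A.6 Theorem 2 and the $z$-specific lower bound

Use the outcome of A.4. Let $\nu^\star$ draw $\sigma_i\sim\mathrm{Bernoulli}(\rho_i)$ independently for $i\in J$. Fix a predictor $f$, and let $\mathcal A$ be the set of $\sigma$ such that $f$ is $(z,\varepsilon)$-valid for $S(\sigma)$. We may assume that $\mathcal A$ is nonempty.

**Step 1: one-sided tests.** Let $\sigma\in\mathcal A$. By (1) and (2), $\|f_1-\mu_1\|^2\le2\varepsilon/\lambda$, so $\mathbb E_1|g_{1,1}-m_\sigma|\le\sqrt{2\varepsilon/\lambda}$. Fairness gives $\mathbb E_1|g_{1,0}-g_{1,1}|\le\varepsilon/\lambda$. Therefore

$$\mathbb E_1|g_{1,0}-m_\sigma|\le\xi:=3\sqrt{\varepsilon/\lambda}.$$

The numbers $\xi_i(\sigma)=\mathbb E_1\big[|g_{1,0}-m_\sigma|\,\big|\,j=i\big]$ thus have average at most $2\xi$ over $i\in J$.

For $i\in J$ define

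$$e_i(v_J)=\mathbb 1\{v_i\notin A_i\}\;\mathbb E\big[f_1(V_D,V_B,V_{B'},v_J)\ \big|\ j(V_D)=i\big],$$

where $V_D,V_B\sim P_1$ and $V_{B'}\sim P_0$ are independent. This function takes values in $[0,1]$ and does not depend on $\sigma$.

If $V_J\sim P_\sigma$, the full argument of $f_1$ is a hybrid with $Z\sim P_1$ and $W\sim P_0$. There are two cases.

- If $\sigma_i=1$, the event $\{j=i,\,V_i\notin A_i\}$ is determined by $Z$, and $m_\sigma=0$ on it. Hence $\mathbb E_{P_\sigma}e_i\le\xi_i$.
- If $\sigma_i=0$, then $m_\sigma=\alpha_i$ on $\{j=i\}$. Since $f_1\le1$,
$$\mathbb E_{P_\sigma}e_i\ \ge\ \mathbb E_1[g_{1,0}\mid j=i]-P_0^i(A_i)\ \ge\ \lambda-\xi_i .$$

**Step 2: a decoder.** Let $\eta=(\log\frac1\varepsilon)^{-1/2}$, which is at most $\lambda$ for small $\varepsilon$. Define

$$\tilde P^i_s(a)=\frac{P^i_s(a)-\eta/|\mathcal V_i|}{1-\eta}\ \ge\ \frac\lambda2 .$$

Given $\sigma$, draw $\tilde V\sim\bigotimes_{i\in J}\tilde P^i_{\sigma_i}$. Obtain $V_J$ by replacing each coordinate, independently with probability $\eta$, by a uniform value. Then $V_J\sim P_\sigma$.

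The replacement step does not involve $\sigma$, so neither does the function $\tilde e_i(\tilde V)=\mathbb E[e_i(V_J)\mid\tilde V]$. Set $\hat\sigma_i=0$ if $\tilde e_i(\tilde V)>\sqrt\xi$, and $\hat\sigma_i=1$ otherwise. For a fixed $\sigma\in\mathcal A$, we bound $\Pr(\hat\sigma_i\ne\sigma_i)$ in three cases.

- If $\sigma_i=1$, Markov's inequality gives the bound $\xi_i/\sqrt\xi$.
- If $\sigma_i=0$ and $\xi_i>\lambda/2$, the bound $2\xi_i/\lambda$ is trivial.
- If $\sigma_i=0$ and $\xi_i\le\lambda/2$, then $\mathbb Ee_i\ge\lambda/2$. Since $|\mathcal V_i|\le1/\lambda$, Lem. 3 applies with $\kappa=\eta\lambda$. Markov's inequality for the nonnegative variable $-\log\tilde e_i$ gives
$$\Pr\big(\tilde e_i\le\sqrt\xi\big)\le\frac{2\log(2/\lambda)}{\eta\lambda\log(1/\xi)}\le C\eta .$$

The error probability averaged over $i$ is therefore at most $2\sqrt\xi+4\xi/\lambda+C\eta$, which is $O(\eta)$.

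Let $\nu$ be $\nu^\star$ conditioned on $\mathcal A$. Fano's inequality for each bit and concavity of $h_2$ give

$$H_\nu(\sigma\mid\tilde V)\le n\,h_2(C\eta). \tag{4}$$

**Step 3: the measure of $\mathcal A$.** Let $\tilde\pi=\prod_i\tilde\pi_i$ be the posterior of $\sigma$ given $\tilde V$ under $\nu^\star$. By Lem. 2, the quantity $\mathbb E_{\tilde P^i_s}[-\log\tilde\pi_i(s\mid\tilde V_i)]$ equals $h_i$ at $\eta=0$, for both $s$. It is $C$-Lipschitz in $\eta\in[0,\lambda]$, because the prior masses and the entries of $\tilde P^i_s$ are at least $\lambda/2$. Hence

$$\mathbb E_\nu\big[-\log\tilde\pi(\sigma\mid\tilde V)\big]\ge\sum_{i\in J}h_i-C\eta n .$$

The left side equals $H_\nu(\sigma\mid\tilde V)$ plus the conditional relative entropy between the posteriors under $\nu$ and under $\nu^\star$. By the chain rule, this relative entropy is at most $D(\nu\,\|\,\nu^\star)=-\log\nu^\star(\mathcal A)$. With (4), we obtain

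$$-\log\nu^\star(\mathcal A)\ \ge\ H^\star-3\lceil\sqrt p\rceil-C\eta n-n\,h_2(C\eta)\ \ge\ H^\star-\gamma(\varepsilon)\,p$$

for $p\ge p_0$, since $h_2(C\eta)=O(\eta^{2/3})$. This is the first claim of Thm. 2.

Once its random seed is fixed, a method receiving $b$ bits has at most $2^b$ outputs. A union bound gives the second claim. The same union bound shows that a list serving every split has length at least $2^{H^\star-\gamma(\varepsilon)p}$, which completes Thm. 1. ∎

### A.7 Theorem 3

Let $\Phi(y)=\sum_I\hat f(I)\prod_{i\in I}y_i$. Let $\tilde f(I)$ be the coefficients of the multilinear polynomial $\tilde\Phi(y)=\Phi\big((y_i+\delta_i/2)_i\big)$.

Draw $V\sim P_1$ independently of $S$, and put

$$\zeta_i=\mathbb 1\{i\in S\}\,\phi_i(V_i),\qquad \omega_i=1-2\cdot\mathbb 1\{i\in S\}.$$

The pairs $(\zeta_i,\omega_i)$ are independent. For each $i$, the variables $1,\zeta_i,\omega_i$ are orthogonal, with second moments $1,\frac12,1$. Averaging out the mediators gives

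$$g_{1,1}=\Phi(\zeta),\qquad g_{1,0}=\tilde\Phi\big((\zeta_i+\delta_i\omega_i/2)_i\big).$$

Expand both in the orthogonal products of the variables $1,\zeta_i,\omega_i$. With $q_I=\prod_{i\in I}(1+\delta_i^2/2)$,

$$\mathbb E(g_{1,0}-g_{1,1})^2=\sum_I2^{-|I|}\Big[\big(\tilde f(I)-\hat f(I)\big)^2+(q_I-1)\tilde f(I)^2\Big].$$

As a function of $\tilde f(I)$, the bracket is minimized at $\hat f(I)/q_I$, where it equals $(1-1/q_I)\hat f(I)^2$. For nonempty $I$ we have $1-1/q_I\ge\delta^2/(2+\delta^2)$. This proves the inequality.

For sharpness, let the covariates be identically distributed, with signs chosen so that $\delta_i=\delta$. Under a uniformly random split, the coordinates of a hybrid are independent draws from $(P_0^i+P_1^i)/2$. So there is a test $T(v_2,\dots,v_p)$ that equals 1 under $P_1$ and 0 on hybrids, with error tending to zero as $p\to\infty$. For a small fixed $\theta>0$, take

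$$f_1=\frac12+\theta\left[T\phi_1+(1-T)\,\frac{\phi_1-\delta/2}{1+\delta^2/2}\right].$$

Then $\mathrm{Stab}(f)\to\theta^2/2$. In $L^2$, the difference $g_{1,0}-g_{1,1}$ approaches

$$\theta\left[\frac{\zeta_1+\delta\omega_1/2}{1+\delta^2/2}-\zeta_1\right],$$

whose second moment is $\frac{\theta^2}{2}\cdot\frac{\delta^2}{2+\delta^2}$. ∎
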